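# The Expected Risk of Over-parameterized Maximum Margin Classification on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Known risk bounds for the maximum margin classifier on sub-Gaussian mixtures are exponentially small, but they exclude a set of training samples whose probability can be far larger than the bound. We determine what this set contributes to the probability of error. For every Gaussian mixture covered by the theorem of Cao, Gu and Belkin, and under a weaker over-parameterization condition, we prove upper and lower bounds on the expected risk whose exponents match up to absolute constants. The exponent contains a new log-determinant term, caused by a single outlying training point. This term can make the exponent smaller than that of the averaging classifier by a factor of order $n^{1/3}$, where $n$ is the sample size, and never by more. Adding pure noise features can recover the whole factor.

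## 1 Introduction

Over-parameterized classifiers can fit their training data exactly and still predict well. A standard model for this behavior is a mixture of two classes with means $\pm\mu$ and covariance $\Sigma$, learned from $n$ examples by the maximum margin classifier $\hat\theta_{\rm SVM}$. Following Chatterji and Long [5] and Wang and Thrampoulidis [15], Cao, Gu and Belkin [4] proved that, with probability at least $1-1/n$, its population risk satisfies

$$
R(\hat\theta_{\rm SVM})\le \exp\Big(-\frac{c\,n\|\mu\|_2^4}{n\|\mu\|_\Sigma^2+\|\Sigma\|_F^2+n\|\Sigma\|_2^2}\Big), \tag{1.1}
$$

provided that

$$
\operatorname{tr}(\Sigma)\ge C\max\{n^{3/2}\|\Sigma\|_2,\ n\|\Sigma\|_F,\ n\sqrt{\log n}\,\|\mu\|_\Sigma\},\qquad \|\mu\|_2^2\ge C\|\mu\|_\Sigma. \tag{1.2}
$$

For Gaussian mixtures they gave matching lower bounds when the first or the second term of the denominator dominates. A distinctive feature of (1.1) is that it improves when $\mu$ points along a direction of small variance.

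The overall probability of misclassifying a new point is the expected risk $\mathbb E R(\hat\theta_{\rm SVM})$. For this quantity, (1.1) gives nothing below $1/n$. Minsker, Ndaoud and Shen [10] weakened (1.2) and sharpened (1.1). Their bounds still exclude an event of probability $e^{-cn}$ for the minimum norm interpolator, and $1/n$ for the maximum margin classifier. It is natural to ask whether these remainders can be removed.

We show that (1.1) is false in expectation, and we find the bound that replaces it. Our contributions are the following.

- We determine the exponent of the expected risk, up to absolute constants, for each Gaussian mixture with $\operatorname{tr}(\Sigma)\ge Cn\|\Sigma\|_2$ and $\|\mu\|_2^2\ge C\|\mu\|_\Sigma$. The upper bound has a sub-Gaussian version.
- We prove matching risk bounds as a function of the confidence level. In particular, (1.1) is sharp at failure probability $e^{-\Theta(n)}$ on every such instance. This includes the case where $n\|\Sigma\|_2^2$ dominates, for which [4] has no lower bound.
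- We show that margin maximization loses a factor of at most $O(n^{1/3})$ in the exponent compared with averaging the signed examples, and we construct a mixture satisfying (1.2) on which it loses this much. On that mixture the expected risk first decreases and then increases as noise features are added.
- For arbitrary $n$, $d$ and $\Sigma$, we compute the exact exponent in the strong signal limit. Already in two dimensions it can be an arbitrarily small fraction of the Bayes exponent for all $n$, although the direction $\mu$ is Bayes optimal.

**Additional Related Work.** The closest work is [10], which finds the minimax expected risk over all $\mu$ of at least a given norm and shows that averaging attains it. Its bounds for averaging and least squares involve the quantity called $V_0(t)$ below. The minimax rate does not detect the loss studied here, which depends on the direction of $\mu$. Tsigler et al. [13] give two-sided bounds for ridge regression and minimum norm interpolation in this model. Hashimoto et al. [7] treat the maximum margin classifier under moment assumptions and strong signals. Many of these analyses use the coincidence of the two interpolating classifiers [8], which cannot yield our results (Remark 3.7).

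Buna et al. [3] separate early stopping from interpolation in terms of excess risk rates. Zhu and Lu [16] study heavy tails and large deviations of the risk of interpolators in regression. Nakayama [11] studies outliers for the hard-margin SVM in high-dimension, low-sample-size asymptotics. To our knowledge, no earlier work gives instance-wise matching exponents for the expected risk of the maximum margin classifier.

## 2 Problem Setting and Notation

**Notations.** We write $\|v\|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$, and $x_+=\max\{x,0\}$. We abbreviate

$$
m=\|\mu\|^2,\quad s=\|\mu\|_\Sigma,\quad \lambda=\|\Sigma\|_2,\quad F=\|\Sigma\|_F,\quad \tau=\operatorname{tr}(\Sigma),\quad r=\tau/\lambda.
$$

Positive constants $c,C$ may change between lines. They depend only on the sub-Gaussian parameter $\sigma_u$, and are absolute for Gaussian mixtures. We write $a\asymp b$ if $cb\le a\le Cb$.

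**Sub-Gaussian Mixture Model.** We use the model of [4] in the eigenbasis of the covariance, so that $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$. An example is $x=y\mu+\Sigma^{1/2}u$, where $\mu\ne0$ and $y$ is a uniform sign. The vector $u$ is independent of $y$, and has independent entries of mean zero, variance one and sub-Gaussian norm at most $\sigma_u$. The mixture is Gaussian if $u\sim N(0,I)$.

The risk is $R(\theta)=\mathbb P(y\langle\theta,x\rangle\le0)$. Given $n$ independent examples, define

$$
\hat\theta_{\rm SVM}=\arg\min\{\|\theta\|^2:\ y_i\langle\theta,x_i\rangle\ge1\text{ for all }i\},\qquad \hat\theta_{\rm avg}=\frac1n\sum_{i=1}^n y_ix_i.
$$

If the sample is not separable we set $\hat\theta_{\rm SVM}=0$, which has risk one. Our assumption is that, for a sufficiently large fixed constant $C_0$,

$$
\tau\ge C_0n\lambda,\qquad m\ge C_0s. \tag{2.1}
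$$

This follows from (1.2) with $C\ge C_0$.

**Spectral Quantities.** For $\rho>0$, let

$$
M(\rho)=\mu^\top\Sigma(\Sigma+\rho I)^{-1}\mu,\qquad L(\rho)=\log\det(I+\Sigma/\rho).
$$

*For non-Gaussian mixtures, $L(\rho)$ instead denotes the smaller quantity $\operatorname{tr}[\Sigma(\Sigma+\rho I)^{-1}]$.* In both cases,

$$
s^2\le\lambda m,\qquad F^2\le\lambda\tau,\qquad M(\rho)\le\min\{m,s^2/\rho\},\qquad L(\rho)\ge\frac{\tau}{\lambda+\rho}. \tag{2.2}
$$

The function $M(\rho)/\rho+L(\rho)$ is continuous and strictly decreasing from $\infty$ to $0$. For $t>0$, let $\rho_t$ be the point where it equals $t$, and define the increasing functions

$$
V_0(t)=s^2+\frac{F^2+t\lambda^2}{n},\qquad V(t)=V_0(t)+\lambda M(\rho_t).
$$

**Connection to Logistic Regression.** Gradient descent on the logistic loss, started at zero, has direction $\hat\theta_{\rm avg}$ after one step. On separable data and with a small step size, its direction converges to that of $\hat\theta_{\rm SVM}$ [12]. Our results therefore compare the two ends of its trajectory.

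## 3 Main Results

Define $\mathcal E=\min\{\mathcal E_1,\mathcal E_2,\mathcal E_3\}$, where

$$
\mathcal E_1=\frac{m^2}{s^2+F^2/n},\qquad \mathcal E_2=\frac{\sqrt n\,m}{\lambda},\qquad 
\mathcal E_3=\inf_{\rho>0}\Big\{\frac{m^2}{\lambda M(\rho)}+\frac{M(\rho)}{\rho}+L(\rho)\Big\}.
$$

**Theorem 3.1.** *For every Gaussian mixture satisfying (2.1),*

$$
c\exp(-C\mathcal E)\le\mathbb E R(\hat\theta_{\rm SVM})\le C\exp(-c\,\mathcal E).
$$

*The upper bound also holds for sub-Gaussian mixtures, with the corresponding definition of $L$.*

The three exponents describe three ways to make an error. For $\mathcal E_1$, the training sample is typical. For $\mathcal E_2$, the whole sample drifts along the top eigenvector of $\Sigma$. For $\mathcal E_3$, one training point receives a large weight and tilts the classifier toward that eigenvector.

**Risk Bounds at a Prescribed Confidence.** Theorem 3.1 follows from two tail estimates. Set $t_{\max}=n+m^2/(C_0s^2)$.

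**Theorem 3.2.** *Consider a sub-Gaussian mixture satisfying (2.1), and let $1\le t\le t_{\max}$. With probability at least $1-Ce^{-ct}$,*

$$
R(\hat\theta_{\rm SVM})\le\exp\big(-cm^2/V(t)\big).
$$

**Theorem 3.3.** *Consider a Gaussian mixture satisfying (2.1), and let $1\le t\le t_{\max}$. With probability at least $e^{-Ct}$,*

$$
R(\hat\theta_{\rm SVM})\ge c\exp\big(-Cm^2/V(t)\big).
$$

If $t\le r/2$, then (2.2) gives $\rho_t\ge\lambda$, so $\lambda M(\rho_t)\le s^2$ and $V(t)\asymp V_0(t)$. The exponent in (1.1) is $m^2/V_0(n)$, up to its constant. Thus (1.1) holds with probability $1-Ce^{-cn}$, and on every Gaussian instance it is attained with probability at least $e^{-Cn}$.

In expectation, the exponent in (1.1) can be too large by an unbounded factor. Fix $n$ and $d\ge Cn^2$, take $\mu=\sqrt m\,e_1$ and $\Sigma=\operatorname{diag}(1/m,1,\dots,1)$, and let $m\to\infty$. Then (1.2) holds and the exponent in (1.1) grows like $m^2$, whereas $\mathcal E\le\sqrt n\,m$.

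**Implications for Specific Examples.** The averaging classifier shares the limitations $\mathcal E_1$ and $\mathcal E_2$, but it avoids $\mathcal E_3$.

**Corollary 3.4 (The cost of margin maximization).** *Consider a Gaussian mixture satisfying (2.1), and let $\mathcal E_{\rm avg}=\min\{\mathcal E_1,\mathcal E_2\}$. Then*

$$
c\exp(-C\mathcal E_{\rm avg})\le\mathbb ER(\hat\theta_{\rm avg})\le C\exp(-c\,\mathcal E_{\rm avg}),
\qquad n^{-1/3}\mathcal E_{\rm avg}\le\mathcal E\le\mathcal E_{\rm avg}.
$$

The factor $n^{1/3}$ cannot be reduced, even under the original assumptions of [4].

**Corollary 3.5 (An extremal family).** *Let $n$ be large, $d\ge n^{5/2}$, $\mu=n^{3/2}e_1$ and $\Sigma=\operatorname{diag}(n^{-1/2},1,\dots,1)$. This Gaussian mixture satisfies (1.2). Both $\mathcal E_{\rm avg}$ and the exponent in (1.1) are of order $\min\{n^{7/2},n^7/d\}$, while*

$$
\mathcal E\asymp\begin{cases} n^{19/6}+d\log(2n^{7/2}/d),& d\le n^{7/2},\\ n^7/d,& d\ge n^{7/2}.\end{cases}
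$$

At $d=n^3$, the exponents of the two classifiers are of order $n^{19/6}$ and $n^{7/2}$. Adding pure noise coordinates until $d=n^{7/2}$ multiplies $\mathcal E$ by a factor of order $n^{1/3}$ and closes the gap. Beyond that point $\mathcal E$ declines. The dependence of the risk on the dimension was raised as a question in [4]. For the expected risk, it is not monotone even within the regime (1.2).

**The Strong Signal Limit.** When only the signal grows, the exponent can be computed exactly and no over-parameterization is needed.

**Theorem 3.6.** *Fix any $n,d\ge1$, $\mu\ne0$ and $\Sigma\succ0$. For the Gaussian mixture with means $\pm\kappa\mu$,*

$$
\lim_{\kappa\to\infty}\frac{-\log\mathbb ER(\hat\theta_{\rm SVM})}{\kappa^2}
=I_n:=\frac12\inf_{\theta\ne0}\Big\{\|\theta-\mu\|_{\Sigma^{-1}}^2+\frac{\langle\theta,\mu\rangle_+^2+(n-1)\langle\theta,\theta-\mu\rangle_+^2}{\|\theta\|_\Sigma^2}\Big\}.
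$$

*For $\mu=e_1$ and $\Sigma=\operatorname{diag}(\varepsilon,1)$, we have $\sup_nI_n=(3\cdot2^{-5/3}+o(1))\,\varepsilon^{-1/3}$ as $\varepsilon\to0$. For each $\varepsilon$, the corresponding exponent of $\hat\theta_{\rm avg}$ tends to the Bayes exponent $1/(2\varepsilon)$ as $n\to\infty$.*

**Remark 3.7.** For $2\le n\le d$, the minimum norm interpolator $\hat\theta_{\rm LS}$ has exponent zero in this limit. It is orthogonal to $y_1x_1-y_2x_2\sim N(0,2\Sigma)$. This vector is within angle $1/\kappa$ of $\mu$ with probability of order $\kappa^{-(d-1)}$. On that event, $|\langle\hat\theta_{\rm LS},\kappa\mu\rangle|\le\|\mu\|\|\hat\theta_{\rm LS}\|$, so the risk is bounded below independently of $\kappa$. We therefore analyze the maximum margin classifier directly.

## 4 Proof of the Main Results

The proof controls the signal $\langle\theta,\mu\rangle$ and the variance $\|\theta\|_\Sigma^2$ of a suitably normalized solution. All lemmas assume (2.1). Their constants do not depend on $C_0$, which is chosen last.

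**Step 1. Comparison with the Averaging Classifier.** Write $y_ix_i=\mu+z_i$, let $Z\in\mathbb R^{n\times d}$ have rows $z_i^\top$, and put $\bar x=\hat\theta_{\rm avg}=\mu+\bar z$. Let $\theta=\mu+Z^\top\alpha$, with $\alpha$ in the probability simplex, be the point of smallest norm in the convex hull of the $\mu+z_i$. By the standard dual description of the SVM (see [2]), the sample is separable exactly when $\theta\ne0$, and then $\hat\theta_{\rm SVM}=\theta/\|\theta\|^2$. Hence $R(\hat\theta_{\rm SVM})=R(\theta)$.

Set $a=\alpha-\mathbf 1/n$ and $\Delta=\theta-\bar x=Z^\top a$. Since $\bar x$ lies in the hull, $\langle\theta,\bar x-\theta\rangle\ge0$. Therefore

$$
\|\Delta\|^2\le-\langle\Delta,\bar x\rangle,\qquad a\perp\mathbf 1,\qquad\|a\|\le1. \tag{4.1}
$$

When $\langle\theta,\mu\rangle>0$, the sub-Gaussian tail bound and, for Gaussian mixtures, the Gaussian tail lower bound give respectively

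$$
R(\theta)\le\exp\big(-c\langle\theta,\mu\rangle^2/\|\theta\|_\Sigma^2\big),\qquad R(\theta)\ge c\exp\big(-\langle\theta,\mu\rangle^2/\|\theta\|_\Sigma^2\big). \tag{4.2}
$$

**Step 2. The Signal and an Upper Bound on the Variance.** The next two lemmas are proved in Appendix A.

**Lemma 4.1.** *We have $\mathbb P(|\langle\theta,\mu\rangle-m|>m/2)\le C\exp(-cC_0t_{\max})$.*

**Lemma 4.2.** *For every $t\ge1$, we have $\|\theta\|_\Sigma^2\le CV(t)$ with probability at least $1-Ce^{-ct}$.*

**Step 3. Lower Bounds on the Variance.** The next two lemmas are proved in Appendix B.

**Lemma 4.3.** *For a Gaussian mixture and every $t\ge1$, we have $\mathbb P(\|\theta\|_\Sigma^2\ge cV_0(t))\ge e^{-Ct}$.*

**Lemma 4.4.** *There is an absolute constant $K$ such that, for a Gaussian mixture and every $t\ge1$ with $\lambda M(\rho_t)\ge KV_0(t)$,*

$$
\mathbb P\big(\|\theta\|_\Sigma^2\ge c\lambda M(\rho_t)\big)\ge e^{-Ct}.
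$$

Lemma 4.4 contains the main construction. We first make one noise vector unusually short, at a cost of order $L(\rho_t)$ in log-probability. We then shift it against the signal, so that it receives a large weight, and along the top eigenvector of $\Sigma$. The other noise vectors span a space nearly orthogonal to both directions, so they cannot undo the tilt.

*Proof of Theorems 3.2 and 3.3.* Theorem 3.2 follows from Lemmas 4.1 and 4.2 and (4.2).

For Theorem 3.3, use Lemma 4.4 when its hypothesis holds and Lemma 4.3 otherwise. In both cases $\|\theta\|_\Sigma^2\ge cV(t)$ with probability at least $e^{-C't}$, for an absolute constant $C'$. Since $1\le t\le t_{\max}$, the failure probability in Lemma 4.1 is at most $e^{-C't}/2$ when $C_0$ is large. Thus, with probability at least $e^{-C't}/2$, we also have $m/2\le\langle\theta,\mu\rangle\le3m/2$. Now apply (4.2). ∎

*Proof of Theorem 3.1.* Let $\mathcal E_*=\inf_{t>0}\{t+m^2/V(t)\}$. The function $V(t)$ is the sum of $s^2+F^2/n$, $t\lambda^2/n$ and $\lambda M(\rho_t)$. Replacing $V$ by each summand in turn gives the infima $\mathcal E_1$, $2\mathcal E_2$ and $\mathcal E_3$. Hence $\mathcal E/3\le\mathcal E_*\le2\mathcal E$ and $\mathcal E_*\le m^2/s^2$.

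For the upper bound, take $t=\mathcal E_*/C_0\le t_{\max}$. The claim is trivial if $t<1$. Otherwise $m^2/V(t)\ge\mathcal E_*-t\ge\mathcal E_*/2$, and Theorem 3.2 gives $\mathbb ER(\theta)\le Ce^{-ct}+e^{-c\mathcal E_*}$.

For the lower bound, Theorem 3.3 gives

$$
\mathbb ER(\theta)\ge c\exp\big(-C[t'+m^2/V(t')]\big)\qquad\text{for all }1\le t'\le t_{\max}.
$$

Choose $t$ with $t+m^2/V(t)\le2\mathcal E_*$. If $t\le t_{\max}$, use $t'=\max\{t,1\}$ and the monotonicity of $V$. If $t>t_{\max}$, use $t'=1$, since then $m^2/V(1)\le m^2/s^2\le C_0t\le2C_0\mathcal E_*$. ∎

## 5 Conclusion and Future Work

We have determined how far the risk bound of [4] can be strengthened in confidence and in expectation. It is sharp at failure probability $e^{-\Theta(n)}$. In expectation it must be replaced by the exponent $\mathcal E$, which can fall below that of averaging by a factor of order $n^{1/3}$.

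Our lower bounds are for Gaussian mixtures, and we have not optimized constants. By (2.2), $\mathcal E_3\ge\min\{\mathcal E_1,r/2\}$, so under (2.1) the separation from averaging concerns error probabilities that are exponentially small in the effective rank. Theorem 3.6 shows that the same mechanism operates in low dimension. A non-asymptotic characterization there remains open.

## A Completing the Proof of Theorem 3.2

Condition on the labels. Then $Z=U\Sigma^{1/2}$, where $U$ has independent, centered, unit-variance sub-Gaussian entries. Let $t\ge1$ and $N=n+t$. Fix a diagonal matrix $D\succeq0$, a unit vector $\omega\in\mathbb R^n$ and a vector $v\in\mathbb R^d$. Each of the following standard inequalities holds with probability at least $1-2e^{-t}$:

$$
\|UDU^\top-\operatorname{tr}(D)I\|_2\le C\big(\sqrt N\|D\|_F+N\|D\|_2\big), \tag{A.1}
$$

$$
\|D^{1/2}U^\top\omega\|^2\le C\big(\operatorname{tr}(D)+t\|D\|_2\big), \tag{A.2}
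$$

$$
\|Zv\|^2\le CN\|v\|_\Sigma^2,\qquad|\omega^\top Zv|\le C\sqrt t\,\|v\|_\Sigma. \tag{A.3}
$$

They follow from the Bernstein and Hoeffding inequalities [14], with a $1/4$-net of the sphere for (A.1), as in [1, 4]. Since $\|D\|_F^2\le\|D\|_2\operatorname{tr}(D)$, inequality (A.1) implies

$$
\tfrac12\operatorname{tr}(D)-CN\|D\|_2\le\lambda_{\min}(UDU^\top)\le\|UDU^\top\|_2\le2\operatorname{tr}(D)+CN\|D\|_2. \tag{A.4}
$$

Let $c_0\le1/4$ be a small constant such that (A.4) gives $\lambda_{\min}(ZZ^\top)\ge\tau/4$ whenever $N\le2c_0r$. We decrease $c_0$ once more in the next proof. We take $C_0\ge2/c_0$, so that $n\le c_0r/2$.

### A.1 Moderate Deviations

**Lemma A.1.** *For $1\le t\le c_0r$, with probability at least $1-Ce^{-t}$,*

$$
\|\theta\|_\Sigma^2\le CV_0(t),\qquad|\langle\theta,\mu\rangle-m|\le m/4+Cs\sqrt{1+t/n}.
$$

*Proof.* Put $\omega=\mathbf 1/\sqrt n$. Because $a\perp\omega$, we have $\langle\Delta,\bar x\rangle=a^\top g$, where

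$$
g=Z\mu+n^{-1/2}(ZZ^\top-\tau I)\omega.
$$

Write $\Sigma=D_1+D_2$, where $D_1$ retains the first $k=\lceil N\rceil\le d$ diagonal entries. Then $\operatorname{tr}(D_1)\le\sqrt kF$ and $\|D_2\|_2\le F/\sqrt N$. By (A.1),

$$
\|UD_2U^\top-\operatorname{tr}(D_2)I\|_2\le C\sqrt NF.
$$

By (A.4), the first $k$ columns of $U$ form a matrix of norm at most $C\sqrt N$. Using (A.2) with $D=\Sigma^2$,

$$
\|UD_1U^\top\omega\|\le C\sqrt N\,\|\Sigma U^\top\omega\|\le C\sqrt{N(F^2+t\lambda^2)}.
$$

Together with (A.3), these estimates give $\|g\|^2\le CNV_0(t)$. Combining (4.1) with $\|\Delta\|^2\ge\tau\|a\|^2/4$ yields

$$
\|\Delta\|^2\le CNV_0(t)/\tau,\qquad\|a\|\le C\sqrt{NV_0(t)}/\tau.
$$

Thus $\|\Delta\|_\Sigma^2\le\lambda\|\Delta\|^2\le CV_0(t)$. Also $\|\bar z\|_\Sigma^2=\|\Sigma U^\top\omega\|^2/n\le CV_0(t)$. This proves the first claim.

For the second, (A.3) gives $|\langle\bar z,\mu\rangle|\le Cs\sqrt{t/n}$. Since $s^2\le\lambda m$ and $F^2+t\lambda^2\le2\lambda\tau$,

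$$
|\langle\Delta,\mu\rangle|\le\|a\|\|Z\mu\|\le\frac{CNs\sqrt{V_0(t)}}{\tau}\le C\frac Nr\,m+Cs\sqrt{\frac Nr}\sqrt{\frac Nn}.
$$

Here $N/r\le2c_0$, and $C$ does not depend on $c_0$. Choose $c_0$ so that the first term is at most $m/4$. ∎

### A.2 Proof of Lemma 4.1

Let $Q=m^2/s^2\ge C_0$, and let $c_1>0$ be a small constant.

If $c_1Q\le c_0r$, take $t=\min\{c_0r,c_1nQ\}$. Otherwise take $t=c_1Q$. In both cases

$$
t\ge c_1Q,\qquad t\ge\min\{c_0,c_1\}C_0n\ge n,
$$

so $t\ge c(Q+C_0n)=cC_0t_{\max}$.

In the first case, Lemma A.1 bounds $|\langle\theta,\mu\rangle-m|$ by $m/4+Cs\sqrt{2c_1Q}\le m/2$. In the second case, (A.3) gives

$$
|\langle\theta,\mu\rangle-m|=|\alpha^\top Z\mu|\le\|Z\mu\|\le Cs\sqrt{2c_1Q}\le m/2.
$$

The failure probability is at most $Ce^{-t}$ in either case. ∎

### A.3 Proof of Lemma 4.2

By Lemma A.1 we may assume $t\ge c_0r$. Then $\tau\le\lambda t/c_0$ and $n\le t/(c_0C_0)$. Write $\rho=\rho_t$, $M=M(\rho)$ and $L=L(\rho)$, so that $t=M/\rho+L$. Decompose $\mu=\mu_1+\mu_2$, where

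$$
\mu_1=\Sigma(\Sigma+\rho I)^{-1}\mu,\qquad\mu_2=\rho(\Sigma+\rho I)^{-1}\mu.
$$

A coordinatewise comparison shows that

$$
\langle\mu_1,\mu\rangle=M,\quad\|\mu_1\|^2\le M,\quad\|\mu_1\|_{\Sigma^{-1}}^2\le M/\rho,\quad\|\mu_2\|_\Sigma^2\le\rho M. \tag{A.5}
$$

By (A.2), (A.3) and (4.1), with probability at least $1-Ce^{-t}$, we have $\|\bar z\|^2\le C\lambda t/n$ and

$$
\|\Delta\|^2\le\|\Delta\|\big(\|\bar z\|+\sqrt M\big)+C\|a\|\sqrt{t\rho M}. \tag{A.6}
$$

If $M/\rho\ge t/2$, the last term is at most $CM$, since $\|a\|\le1$. Otherwise $t/2\le L\le t$, and we claim that

$$
\mathbb P\big(\lambda_{\min}(ZZ^\top)\ge\rho t/16\big)\ge1-Ce^{-ct}. \tag{A.7}
$$

On this event $\|a\|\le4\|\Delta\|/\sqrt{\rho t}$, so the last term of (A.6) is at most $C\|\Delta\|\sqrt M$. In both cases $\|\Delta\|^2\le C(\lambda t/n+M)$. The lemma follows from $\|\theta\|_\Sigma\le s+\sqrt\lambda(\|\bar z\|+\|\Delta\|)$. It remains to prove (A.7).

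*Non-Gaussian case.* Let $D=\rho\Sigma(\Sigma+\rho I)^{-1}\preceq\Sigma$. Then $\operatorname{tr}(D)=\rho L\ge\rho t/2$ and $\|D\|_2\le\rho$. Apply (A.4) at level $c't$, for a small constant $c'$. For large $C_0$ we have $c't\ge1$, and

$$
\lambda_{\min}(ZZ^\top)\ge\rho t/4-C(n+c't)\rho\ge\rho t/16.
$$

*Gaussian case.* For a fixed unit vector $\omega$, we have $Z^\top\omega\sim N(0,\Sigma)$ and

$$
\mathbb E\exp\big(-\|Z^\top\omega\|^2/(2\rho)\big)=e^{-L/2}\le e^{-t/4}.
$$

By Markov's inequality, $\mathbb P(\|Z^\top\omega\|^2\le\rho t/4)\le e^{-t/8}$. By (A.4), $\|Z\|_2^2\le C_1\lambda t$ with probability at least $1-2e^{-t}$.

Take a $\delta$-net of the unit sphere with $\delta=\sqrt{\rho/(16C_1\lambda)}$ and at most $(1+2/\delta)^n$ points. Concavity of the logarithm gives $L\ge r\log(1+\lambda/\rho)$. The logarithm of the size of the net is therefore at most

$$
Cn+n\log(1+\lambda/\rho)\le Cn+nt/r\le t/16
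$$

for large $C_0$. Outside an event of probability $Ce^{-t/16}$, every unit vector $\omega$ thus satisfies

$$
\|Z^\top\omega\|\ge\sqrt{\rho t}/2-\delta\|Z\|_2\ge\sqrt{\rho t}/4.
$$

This proves (A.7). ∎

## B Completing the Proof of Theorem 3.3

In this appendix the $z_i$ are independent $N(0,\Sigma)$ vectors, and $\eta=1/400$.

**Lemma B.1.** *Let $\Pi$ be the orthogonal projection onto the span of $n-1$ independent $N(0,\Sigma)$ vectors. For each fixed $v$, with probability at least $0.9$,*

$$
\|\Pi v\|\le\eta\|v\|_\Sigma/\sqrt\lambda\le\eta\|v\|.
$$

*Proof.* The case $n=1$ is trivial. Otherwise, let $G$ have these vectors as rows. By (A.4) with $t=4$, $\lambda_{\min}(GG^\top)\ge\tau/4$ with probability at least $0.95$. By Markov's inequality, $\|Gv\|^2\le20n\|v\|_\Sigma^2$ with probability at least $0.95$. On both events,

$$
\|\Pi v\|^2=(Gv)^\top(GG^\top)^{-1}Gv\le80n\|v\|_\Sigma^2/\tau.
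$$

It suffices to take $C_0\ge80/\eta^2$. ∎

### B.1 Proof of Lemma 4.3

The variable $W=n\|\bar z\|_\Sigma^2$ has the law of $\sum_j\lambda_j^2g_j^2$, with independent standard normal $g_j$. Since $\mathbb EW=F^2$ and $\mathbb EW^2\le3F^4$, the Paley–Zygmund inequality gives $\mathbb P(W\ge F^2/2)\ge1/12$. Also $\mathbb P(W\ge t\lambda^2)\ge\mathbb P(g_1^2\ge t)\ge e^{-Ct}$. Using the larger threshold,

$$
\mathbb P\big(W\ge(F^2+t\lambda^2)/3\big)\ge e^{-Ct}.
$$

By symmetry, $\mu^\top\Sigma\bar z\ge0$ on at least half of this event. Hence

$$
\mathbb P\big(\|\bar x\|_\Sigma^2\ge V_0(t)/3\big)\ge e^{-Ct}. \tag{B.1}
$$

Let $\omega_2,\dots,\omega_n$ be an orthonormal basis of $\mathbf 1^\perp$. The vectors $Z^\top\omega_i$ are independent $N(0,\Sigma)$ vectors, are independent of $\bar x$, and span a space containing $\Delta$. If $\Pi$ projects onto this space, (4.1) gives $\|\Delta\|\le\|\Pi\bar x\|$. Conditionally on $\bar x$, Lemma B.1 shows that $\|\Delta\|_\Sigma\le\eta\|\bar x\|_\Sigma$ with probability at least $0.9$. Then $\|\theta\|_\Sigma\ge\|\bar x\|_\Sigma/2$, and (B.1) finishes the proof. ∎

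### B.2 Proof of Lemma 4.4

Take $K=11200^2$. Write $\rho=\rho_t$, $M=M(\rho)$, $L=L(\rho)$ and $b=\sqrt{\rho t}\ge\sqrt M$.

The hypothesis and (2.2) give $Ks^2\le\lambda M\le\lambda s^2/\rho$. Hence $\rho\le\lambda$ and $t\ge L\ge r/2$. The hypothesis also gives

$$
\lambda t\ge M\ge K\lambda t/n\ge K\tau/(2n). \tag{B.2}
$$

In particular, $n\ge2$. Let $v$ be a top unit eigenvector of $\Sigma$, with its sign chosen so that $\langle v,\mu\rangle\le0$. Then

$$
|\langle v,\mu\rangle|\le s/\sqrt\lambda\le\sqrt{M/K}. \tag{B.3}
$$

**The outlier.** We use two standard tools for Gaussian small ball probabilities: exponential tilting and Borell's shift inequality (see [9]). Consider the symmetric set

$$
S=\{\xi:\ \|\xi\|\le2b,\ |\langle\xi,\mu\rangle|\le2b\sqrt M\}.
$$

Let $\Sigma'=(\Sigma^{-1}+\rho^{-1}I)^{-1}$. We have $\operatorname{tr}(\Sigma')\le\rho L\le b^2$ and $\mu^\top\Sigma'\mu=\rho M\le b^2M$. By Markov's inequality, $S$ has probability at least $1/2$ under $N(0,\Sigma')$. The density of $N(0,\Sigma)$ is everywhere at least $e^{-L/2}$ times that of $N(0,\Sigma')$. Thus $\mathbb P(z_1\in S)\ge e^{-t/2}/2$.

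With $\mu_1$ as in (A.5), set

$$
h=-4b\mu_1/\sqrt M+7bv.
$$

Then $\|h\|_{\Sigma^{-1}}\le4b/\sqrt\rho+7b/\sqrt\lambda\le11\sqrt t$. By the symmetry of $S$,

$$
\mathbb P(z_1\in h+S)=e^{-\|h\|_{\Sigma^{-1}}^2/2}\,\mathbb E\big[1_S(z_1)\cosh(h^\top\Sigma^{-1}z_1)\big]\ge e^{-61t}/2.
$$

By (A.5) and (B.3), every $z_1\in h+S$ satisfies

$$
\|z_1\|\le13b,\qquad\langle z_1,v\rangle\ge b,\qquad-7b\sqrt M\le\langle z_1,\mu\rangle\le-2b\sqrt M. \tag{B.4}
$$

**The remaining points.** Fix such a $z_1$. Let $\Pi$ project onto the span of $z_2,\dots,z_n$, and let $z'$ be their average. By (B.2), $\mathbb E\|z'\|^2=\tau/(n-1)\le4M/K$. Lemma B.1, (B.3) and Markov's inequality show that, with probability at least $0.6$,

$$
\|\Pi\mu\|\le\eta\sqrt M,\quad\|\Pi v\|\le\eta,\quad\|\Pi z_1\|\le\eta\|z_1\|,\quad\|z'\|\le\eta\sqrt M. \tag{B.5}
$$

**The resulting classifier.** Assume (B.4) and (B.5). The vector $w=\theta-\mu$ maximizes

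$$
\phi(w)=-2\langle\mu,w\rangle-\|w\|^2
$$

over the convex hull of the $z_i$. Comparing it with $\beta z_1+(1-\beta)z'$ for $\beta=\sqrt M/(169b)\le1$ gives

$$
\phi(w)\ge M\big[4/169-2\eta^2-(1/13+\eta)^2\big]\ge M/100.
$$

Write $w=\alpha_1z_1+w'$ with $\Pi w'=w'$, and put $X=\alpha_1b\ge0$. By (B.5),

$$
\|w\|^2\ge\alpha_1^2\|z_1\|^2-2\eta\alpha_1\|z_1\|\|w'\|+\|w'\|^2\ge\|w'\|^2/2.
$$

Consequently,

$$
\frac M{100}\le14X\sqrt M+2\eta\sqrt M\|w'\|-\frac{\|w'\|^2}2\le14X\sqrt M+4\eta^2M-\frac{\|w'\|^2}4.
$$

It follows that $14X\sqrt M\ge M/200+\|w'\|^2/4$. This gives $X\ge\sqrt M/2800$ and, by the arithmetic–geometric mean inequality, $\|w'\|\le200X$. Finally, (B.3)–(B.5) yield

$$
\langle\theta,v\rangle\ge X-\eta\|w'\|-\sqrt{M/K}\ge X/2-\sqrt{M/K}\ge\sqrt{M/K}.
$$

Therefore $\|\theta\|_\Sigma^2\ge\lambda M/K$ with probability at least $0.3\,e^{-61t}$. ∎

## C Proof of Corollaries

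### C.1 Proof of Corollary 3.4

By (A.2), $\|\bar x\|_\Sigma^2\le CV_0(t)$ with probability at least $1-2e^{-t}$, for every $t\ge1$. The matching lower bound is (B.1). Moreover,

$$
\mathbb P(|\langle\bar x,\mu\rangle-m|>m/2)\le2\exp\big(-nm^2/(8s^2)\big),
$$

and $nm^2/s^2\ge C_0t_{\max}/2$. The proofs in Section 4 therefore apply to $\bar x$, with $V_0$ in place of $V$. They give the stated bounds on $\mathbb ER(\hat\theta_{\rm avg})$.

By (2.2), $M(\rho)/\rho\ge M(\rho)^2/s^2$. Using $x+y\ge x^{2/3}y^{1/3}$ and $\mathcal E_1\le m^2/s^2$, we obtain

$$
\mathcal E_3\ge\inf_{M>0}\Big\{\frac{m^2}{\lambda M}+\frac{M^2}{s^2}\Big\}\ge\Big(\frac{m^2}{\lambda s}\Big)^{2/3}\ge n^{-1/3}\mathcal E_1^{1/3}\mathcal E_2^{2/3}\ge n^{-1/3}\mathcal E_{\rm avg}. \tag{C.1}
$$

Since $\mathcal E=\min\{\mathcal E_{\rm avg},\mathcal E_3\}$, this proves the comparison. ∎

### C.2 Proof of Corollary 3.5

Here $m=n^3$, $s^2=n^{5/2}$, $\lambda=1$ and $\tau\asymp F^2\asymp d$, so (1.2) holds for large $n$. Put $d_*=n^{7/2}$. Then $\mathcal E_2=d_*$, and both $\mathcal E_1$ and $m^2/V_0(n)$ are of order $n^7/(d_*+d)$. The function minimized in $\mathcal E_3$ is

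$$
f(\rho)=n^3+d_*\rho+\frac{n^{5/2}}{\rho(\rho+n^{-1/2})}+L(\rho),\qquad L(\rho)\asymp d\log(1+1/\rho).
$$

Suppose $d\le d_*$. Taking $\rho=\max\{n^{-1/3},d/d_*\}$ gives

$$
\mathcal E_3\le C\big[n^{19/6}+d\log(2d_*/d)\big]\le Cd_*.
$$

Conversely, (C.1) gives $\mathcal E_3\ge(m^2/s)^{2/3}=n^{19/6}$. If $\rho\ge\sqrt{d/d_*}$, then $d_*\rho\ge d\sqrt{d_*/d}\ge cd\log(2d_*/d)$. For smaller $\rho$, the term $L(\rho)$ is at least $cd\log(2d_*/d)$. Since $\mathcal E_1\asymp\mathcal E_2=d_*$, this proves the first case.

Suppose $d\ge d_*$. Considering $\rho\ge1$ and $\rho<1$ separately gives $f(\rho)\ge cd_*$. Hence $\mathcal E\asymp\mathcal E_1\asymp n^7/d$. ∎

## D Proof of Theorem 3.6

**The general formula.** Index the test example by $0$ and set $p_i=y_ix_i/\kappa$. The vectors $p_0,\dots,p_n$ are independent with law $N(\mu,\Sigma/\kappa^2)$. They satisfy the large deviation principle with speed $\kappa^2$ and rate

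$$
J(p)=\frac12\sum_{i=0}^n\|p_i-\mu\|_{\Sigma^{-1}}^2
$$

(see [6]). The minimum norm point $\theta(p)$ of the convex hull of $p_1,\dots,p_n$ is continuous in $p$. The error event $H=\{\langle\theta(p),p_0\rangle\le0\}$ is therefore closed, and contains the open set $H'=\{\langle\theta(p),p_0\rangle<0\}$. It suffices to prove $\inf_HJ\ge I_n\ge\inf_{H'}J$.

Let $p\in H$ and $\theta=\theta(p)$. By convexity, some training point has $\Sigma^{-1}$-distance at least $\|\theta-\mu\|_{\Sigma^{-1}}$ from $\mu$. If $\theta\ne0$, the other $n-1$ training points lie in $\{x:\langle\theta,x\rangle\ge\|\theta\|^2\}$, and $p_0$ lies in $\{x:\langle\theta,x\rangle\le0\}$. The squared $\Sigma^{-1}$-distances from $\mu$ to these half-spaces are

$$
\frac{\langle\theta,\theta-\mu\rangle_+^2}{\|\theta\|_\Sigma^2}\qquad\text{and}\qquad\frac{\langle\theta,\mu\rangle_+^2}{\|\theta\|_\Sigma^2}.
$$

Thus $J(p)\ge I_n$. If $\theta=0$, then $2J(p)\ge\|\mu\|_{\Sigma^{-1}}^2\ge m^2/s^2\ge2I_n$, where the last step evaluates the objective at $\mu$.

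Conversely, fix $\theta\ne0$. Take $p_1=\theta$, and let $p_2,\dots,p_n$ all equal the $\Sigma^{-1}$-projection of $\mu$ onto the first half-space. Then $\theta(p)=\theta$. Let $p_0$ approach the projection of $\mu$ onto the second half-space from its interior. This proves $\inf_{H'}J\le I_n$.

**The two-dimensional example.** Write $\theta=\gamma\omega$ with $\|\omega\|=1$. The objective becomes

$$
\|\gamma\omega-\mu\|_{\Sigma^{-1}}^2+\frac{\langle\omega,\mu\rangle_+^2+(n-1)(\gamma-\langle\omega,\mu\rangle)_+^2}{\|\omega\|_\Sigma^2}.
$$

It is continuous and coercive on $\{\gamma\ge0,\ \|\omega\|=1\}$, and nondecreasing in $n$. By compactness, $2I_n$ increases to its minimum over $0\le\gamma\le\langle\omega,\mu\rangle$.

Take $\mu=e_1$ and $\Sigma=\operatorname{diag}(\varepsilon,1)$. Points with $\gamma=0$ have value at least $1/\varepsilon$. The other feasible points are $\theta=(1-q,\zeta)$ with $0\le q<1$ and $\zeta^2\le q(1-q)$. Their value is

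$$
\frac{q^2}\varepsilon+\zeta^2+\frac{(1-q)^2}{\varepsilon(1-q)^2+\zeta^2}\ \ge\ \frac{q^2}\varepsilon+\frac{(1-q)^2}{\varepsilon+q}.
$$

For $\zeta^2=q(1-q)$, the value is at most $q^2/\varepsilon+1/q+1$. The function $q^2/\varepsilon+1/q$ has minimum $3\cdot2^{-2/3}\varepsilon^{-1/3}$, attained at $q=(\varepsilon/2)^{1/3}$. The displayed lower bound can be $O(\varepsilon^{-1/3})$ only if $q\asymp\varepsilon^{1/3}$, where it equals $(1+o(1))(q^2/\varepsilon+1/q)$. Dividing by two gives the asymptotic formula for $\sup_nI_n$.

For the averaging classifier, the same large deviation argument gives the exponent

$$
\frac12\inf_{\theta\ne0}\Big\{n\|\theta-\mu\|_{\Sigma^{-1}}^2+\frac{\langle\theta,\mu\rangle_+^2}{\|\theta\|_\Sigma^2}\Big\}.
$$

As $n\to\infty$, approximate minimizers converge to $\mu$, so this tends to $m^2/(2s^2)=1/(2\varepsilon)$. That is the Bayes exponent $\|\mu\|_{\Sigma^{-1}}^2/2$. ∎
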